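# Can Backpropagation Be Beaten Efficiently? Sample Efficiency and One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Backpropagation can waste samples: under noisy feedback, an ideal synthetic gradient has smaller estimation error. We ask whether an efficient learning rule can always reach the statistical optimum, and prove that the answer is no if and only if one-way functions exist. From any one-way function we build networks on which backpropagation misses the optimum by an arbitrary polynomial factor, yet no polynomial-size rule improves its worst-case mean squared error by more than a factor $1+o(1)$. The rule may be biased, may know the network, and may see every activation and all internal noise. Conversely, without one-way functions, an unbiased rule that is never worse than backpropagation approaches the optimal variance on every network family, at infinitely many sizes. Under the subset-sum assumption, an unrecoverable gap already occurs in a single linear neuron with dropout.

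## 1 Introduction

Backpropagation [20] is usually justified by its low computational cost. Whether it makes the best use of its samples is a separate matter, recently raised by Zhang, Tang and Koyejo [24].

They identify two conditions: uncertainty in the feedback (A), and sufficiency of local observations for its conditional mean (B). If (B) holds and (A) fails, backpropagation is optimal among averages of conditionally unbiased samples. If both hold non-degenerately, an oracle synthetic gradient [14] is strictly better. In a tabular example, they show that a synthetic gradient learned from the data can gain an arbitrarily large factor.

These results suggest that backpropagation is optimal only when there is no variance left to remove. However, a learner has no oracle, and the states of a large network cannot be tabulated. The comparison that matters is with the rules one can run:

> *Whenever backpropagation wastes samples, does some efficient learning rule recover them?*

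**We show that a negative answer is equivalent to the existence of one-way functions.** Moreover, if efficient rules fall noticeably short of the optimum on even one network family, then there are families on which they recover essentially nothing.

Section 2 explains why learning a synthetic gradient is an inversion problem. Section 3 defines the estimation problem and computes two constants. Backpropagation has worst-case mean squared error (MSE) $V_{\rm BP}/n$ on $n$ samples, and the best possible error is asymptotically $V^\star/n$.

Section 4 contains the main theorem. Given any one-way function and any polynomial $M$, we construct networks satisfying (A) and (B) with $V^\star\le V_{\rm BP}/M$, on which every efficient rule has error at least $(1-o(1))V_{\rm BP}/n$. Backpropagation is therefore optimal there, including its leading constant. In the other direction, we turn any inversion algorithm into an unbiased gradient estimator whose excess variance is controlled by the failure probability of the inverter.

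Section 5 gives three further examples under standard assumptions: a linear neuron with dropout, a single layer of fan-in four, and a network whose hard environments are themselves efficient. Section 6 discusses limitations. The appendix contains related work and the proofs.

## 2 Pooling Feedback by Inverting the Network

Let $y$ collect the variables on which the terminal feedback $g$ may depend. Let $J$ be the transposed Jacobian of the output with respect to the parameters. Three quantities have the desired mean $\mathbb E[Jg]$:

$$
\textbf{BP: } Jg,\qquad \textbf{oracle SG: } J\,\mathbb E[g\mid y],\qquad \textbf{pooled: } \mathbb E[J\mid y]\,g .
$$

The second requires knowledge of the environment. The third requires only knowledge of the network, and it is what a learned tabular synthetic gradient approximates. Indeed, let $\hat h(y)$ and $\hat J(y)$ be the average feedback and the average Jacobian over the samples with state $y$. Then

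$$
\sum_i J_i\,\hat h(y_i)=\sum_i \hat J(y_i)\,g_i .
$$

Learning the synthetic gradient thus shares each feedback vector among the forward passes that produce the same $y$.

If no state repeats in the data, this estimator is backpropagation. A learner could try to manufacture repetitions by finding other forward passes with the same $y$, but that means inverting the network. This observation does not yet give a lower bound, because a rule might reduce variance without finding such passes. The learner also generated $y$ itself and holds all the randomness behind it. The main task is to show that neither fact helps.

## 3 Problem Formulation: Learning Rules and Their Risk

We fix the parameter value and describe a network by its forward and backward computation. Logarithms are to base two, and matrix norms are operator norms.

**Definition 1 (Network and Environment).** A *network* is a circuit that maps a uniform string $\omega$, representing the input and all internal noise, to an *exposed state* $y$ and a rational matrix $J\in\mathbb R^{p\times d}$ with $\|J\|\le1$. An *environment* assigns to each $y$ a distribution of feedback vectors $g\in\mathbb R^d$ with $\|g\|\le 1$. Given $y$, the feedback is independent of $\omega$. The target gradient is $G=\mathbb E[Jg]$.

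The state $y$ contains the output and may also contain the input. The norm bounds only fix the scale.

**Definition 2 (Rule and Risk).** A *rule* is a possibly randomized map from $n$ independent samples $(\omega_i,g_i)$ to an estimate $\hat G$. Its MSE in an environment is $\Delta^2=\mathbb E\|\hat G-G\|^2$. Its *risk* $R$ is the supremum of $\Delta^2$ over environments.

A rule may depend on the network and may run additional passes that receive no feedback. The definition covers synthetic gradients with arbitrary predictors trained on the $n$ samples, adaptive mixing weights, control variates and shrinkage. Backpropagation is the rule $\frac1n\sum_iJ_ig_i$. The *pooled rule* is $\frac1n\sum_i\bar J(y_i)g_i$, where $\bar J(y)=\mathbb E[J\mid y]$.

Define

$$
V_{\rm BP}=\mathbb E\,\big\|\mathbb E[J^\top J\mid y]\big\|,\qquad V^\star=\mathbb E\,\|\bar J(y)\|^2 .
$$

The following benchmark comes from the classical Rao–Blackwell and van Trees arguments.

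**Theorem 1.** *For every network, backpropagation has risk $V_{\rm BP}/n$ and the pooled rule has risk $V^\star/n$. Moreover, $n\inf R\to V^\star$ as $n\to\infty$, where the infimum is over all rules.*

Hence $V_{\rm BP}/V^\star$ is the factor by which backpropagation wastes samples. For a single expert in the tabular example of [24], $\bar J$ averages $2^{d-k}$ orthogonal vectors, in the notation of that paper. This recovers their factor $2^{d-k}$.

To discuss computation, we index networks and rules by a size parameter $\kappa$. *Efficient* means computed by a family of circuits of size polynomial in $\kappa$. All network families are efficient, and $n$ is polynomially bounded. A quantity is *negligible* if it is eventually smaller than every inverse polynomial. A *one-way function* is an efficient function that every efficient algorithm inverts with negligible probability on a uniform input. All these notions are non-uniform.

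## 4 Conditions for When the Statistical Gain Is Out of Reach

**Theorem 2 (Main Theorem).** *The following statements are equivalent.*

1. *One-way functions exist.*
2. *For every polynomially bounded $M$, there is a network family with $V_{\rm BP}=1$ and $V^\star\le 1/M$ on which every efficient rule with $n\ge M\log^5\kappa$ samples has $R\ge(1-o(1))V_{\rm BP}/n$.*
3. *There are a network family and polynomials $n,p$ such that every efficient rule with $n$ samples has $R\ge (V^\star+1/p)/n$ for all large $\kappa$.*

Statement 3 says that efficient rules are slightly suboptimal somewhere. Statement 2 says that they can be suboptimal by any polynomial factor, with backpropagation the best among them. The two subsections give the two directions.

### 4.1 With One-Way Functions: Backpropagation Can Be Unbeatable

**Theorem 3.** *Suppose one-way functions exist, and let $M=M(\kappa)$ be a polynomially bounded power of two. There is a network family with $J\in\{\pm1\}$, $V_{\rm BP}=1$ and $V^\star\le1/M$ on which every efficient rule satisfies*

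$$
R\ \ge\ \frac{1-o(1)}{\,n+CM\log^4\kappa\,}.
$$

*Here $C$ is an absolute constant, and the network size is bounded by a polynomial that does not depend on $M$. The bound is witnessed by environments satisfying conditions (A) and (B) of [24], in which the oracle synthetic gradient has MSE $o(1/n)$.*

For example, consider the target MSE $1/(M\log^5\kappa)$. The pooled rule reaches it with $\lceil\log^5\kappa\rceil$ samples. Backpropagation reaches it with $\lceil M\log^5\kappa\rceil$ samples, and every efficient rule needs a $1-o(1)$ fraction of that many.

The proof constructs feedback that is a function of $y$ but appears to depend directly on the hidden Jacobian.

**Definition 3 (Mimicry).** For a network family with scalar $J$, a real function $h(y)$ *mimics* $J$ if
$$\mathbb E\big[(h(y)-J)\,\varphi(\omega)\big]$$
is negligible for every efficient $\varphi$ with values in $[-1,1]$.

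The test $\varphi$ sees all of $\omega$. The function $h$ need not be efficient.

**Lemma 1.** *Suppose $h$ mimics $J$ and $|h|\le B$, where $B\to\infty$ is a polynomially bounded integer. Suppose $V=\mathbb EJ^2$ is bounded away from zero. Then every efficient rule has*
$$R\ge(1-o(1))\,\frac{V^2}{nV+\pi^2B^2}.$$
*The bound is witnessed by feedback $g\in\{\pm1\}$ with conditional mean $t\,h(y)$, for some $|t|\le1/B$.*

Our mimic is essentially the sum of the Jacobians of all forward passes that produce $y$. One term is the learner's own Jacobian, and we make the other terms look like random signs. For the sharp constant, this must work on almost every pass. The next lemma obtains the required structure from an arbitrary one-way function.

**Lemma 2.** *If one-way functions exist, there are an efficient $F:\{0,1\}^m\to\{0,1\}^\ell$ with $m\ge\kappa$ and a set $X\subseteq\{0,1\}^m$ such that:*

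- *$X$ omits only a negligible fraction of inputs, and each $x\in X$ is the only preimage of $F(x)$;*
- *every efficient algorithm recovers a uniform $x$ from $F(x)$ with negligible probability.*

The separation also holds for the outcome of training. In the network of Theorem 3, the trainable output is $\theta J$ for a scalar parameter $\theta$.

**Corollary 1.** *Train $\theta$ on this network with loss $\frac12(\theta J-u)^2$, where the label $u\in[-1,1]$ has an unknown law given $y$. Let $n\ge M\log^5\kappa$. Then:*

- *an unrestricted learner achieves expected excess loss at most $1/(2Mn)$;*
- *one pass of stochastic gradient descent with backpropagation and step sizes $1/i$ achieves at most $1/(2n)$;*
- *every efficient learner of $\theta$ has worst-case expected excess loss at least $(1-o(1))/(2n)$.*

*Proof.* Since $J^2=1$, the excess loss is $\frac12(\theta-\mathbb E[Ju])^2$. The update $\theta_i=\theta_{i-1}-\frac1i(\theta_{i-1}-J_iu_i)$ computes the running mean of $J_iu_i$. Apply Theorems 1 and 3 with $g=u$. ∎

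### 4.2 Without One-Way Functions: Recovering the Gain

Consider any network with $\omega\in\{0,1\}^m$. Let $\delta\le\frac12$ be a power of two, and let $K$ be the least power of two with $K\ge m+\log(1/\delta)$. For a binary $K\times m$ matrix $A$, let $A_j$ denote its first $j$ rows. Define

$$
\Phi(\omega,j,A)=\big(y(\omega),\,j,\,A,\,A_j\omega\big),\qquad j\in[K],
$$

with arithmetic modulo two.

**Theorem 4.** *Let $I$ be any deterministic circuit, and let $\eta$ be the probability that it fails to invert $\Phi$ on a uniform input. There is a rule, of size polynomial in $n$, $1/\delta$ and the sizes of $I$ and the network, that in every environment is unbiased and satisfies*

$$
\Delta^2\ \le\ \min\Big\{\Delta^2_{\rm BP},\ \ \Delta^2_{\rm pooled}+\frac{7\delta+4K\eta}{n}\Big\}.
$$

The rule resamples the forward pass while keeping $y$ fixed, and backpropagates the same feedback through each new pass. The resampling steps are reversible whatever $I$ does, so a poor inverter introduces neither bias nor extra variance. If one-way functions do not exist, $\eta$ can be made smaller than any given inverse polynomial for infinitely many $\kappa$.

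## 5 Three Examples of Networks Where Backpropagation Is Unbeatable

The network of Theorem 3 contains a cryptographic circuit, and its hard environments need not be efficient. The following examples show that neither feature is essential.

**A linear neuron with dropout.** Take $\kappa=m$ and a prime $Q$ with $2^m/(2m)\le Q\le 2^m/m$. The input $z$ is uniform on $\{0,\dots,Q-1\}^m$, and the dropout mask $e$ is uniform on $\{0,1\}^m$. The neuron outputs

$$
o=\sum_{j=1}^m\theta_j\,e_j\,z_j/Q .
$$

The environment sees $y=(z,o)$. We estimate the derivative in $\theta_1$ at $\theta=(1,\dots,1)$, so $J=e_1z_1/Q$. Here $\omega=(z,e)$; Theorem 1 and Lemma 1 apply unchanged to this finite sample space.

We use the decisional subset-sum assumption at density about one half [13]. It states that for uniform $a\in\mathbb Z_Q^{\lfloor m/2\rfloor}$ and $s\in\{0,1\}^{\lfloor m/2\rfloor}$, efficient tests distinguish $(a,\langle a,s\rangle\bmod Q)$ from uniform with only negligible advantage.

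**Theorem 5.** *For this neuron, $V_{\rm BP}\to1/6$ and $V^\star\to1/12$. If the mask entries $e_j$ are replaced by signs $2e_j-1$, then $V_{\rm BP}\to1/3$ and $V^\star\to0$. In both cases, under the subset-sum assumption, every efficient rule with $n\ge m^3$ has $R\ge(1-o(1))V_{\rm BP}/n$.*

For Gaussian weight noise, the local reparameterization trick performs the pooling efficiently [15, 16]. Under the assumption, Theorem 5 rules out a general efficient counterpart for binary noise.

**A single sparse layer.** Sparse connectivity is one of the sources of uncertainty in condition (A). It does not by itself make the gain accessible.

**Theorem 6.** *Suppose a pseudorandom generator is computable in $\mathrm{NC}^1$. Then the bounds on $V_{\rm BP}$, $V^\star$ and $R$ in Theorem 3 hold for a network in which each bit of $y$ depends on at most four bits of $\omega$, and $J$ depends on one.*

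**Efficient environments.** Here the network is drawn at random, and the rule receives its description.

**Theorem 7.** *Suppose trapdoor permutations of $\{0,1\}^\kappa$ exist. Fix an integer $c\ge1$ and put $M=(2\kappa+1)^c$. There is a network, determined by a public key, with $V_{\rm BP}=1$ and $V^\star=1/M$, and with the following property. Every efficient rule that receives the key has MSE at least*
$$\frac{1-o(1)}{n+\pi^22^cM},$$
*on average over the key, in an environment computed by a randomized circuit that holds the trapdoor. The size of this circuit is bounded by a polynomial independent of the rule.*

## 6 Discussion, Limitation, and Future Work

Conditions (A) and (B) describe when an oracle synthetic gradient helps, and $V_{\rm BP}/V^\star$ measures how much an unrestricted learner can gain. If one-way functions exist, neither guarantees that an efficient learner can gain anything. A general guarantee for synthetic gradients must then use further structure, such as a small local state space, a tractable conditional law of the noise, or a restricted class of environments.

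The results have several limitations. The risk is a worst case over environments, so they are compatible with gains on particular tasks, including those observed in [24]. Samples are independent forward passes, as in that work; we do not treat learners that choose which passes receive feedback. Theorem 5 uses inputs with about $m$ bits of precision and a specific parameter value. Finally, the rule of Theorem 4 is polynomial but is not intended for practical use. Learners that choose their own noise, and the size of the gap in typical trained networks, are natural subjects for further work.

# Appendix

## A Related Work

**Synthetic Gradients.** Synthetic gradients were proposed to decouple the layers of a network [14], and early analysis concerned their training dynamics [4]. The sample-efficiency question and the state-pooling example are due to [24]. Their optimality theorem assumes that uncertainty is absent and compares conditionally unbiased averages. Theorem 3 holds in the presence of uncertainty and compares all efficient rules.

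**Rao–Blackwellized Gradients.** Conditioning a gradient estimator on a downstream variable is an established technique. It has been carried out for Gaussian linear layers [15, 16] and for Gumbel noise [18]. The pooled rule is this same idea. Our contribution concerns when its performance can be attained efficiently by any method.

**Samples versus Computation.** Cryptographic gaps in sample complexity are known in PAC learning [5, 21, 22]. Blanc et al. [3] characterize $\mathrm{RP}\ne\mathrm{NP}$ through such gaps for NP-enumerable concept classes. Theorem 2 concerns the estimation of one linear functional when the learner holds all the sampling randomness. It characterizes one-way functions, and it identifies a standard algorithm as optimal up to $1+o(1)$.

**Cryptographic Techniques.** Planting a collision in a hash of a one-way function's output goes back to Naor and Yung [17]. Theorem 4 is a reversible version of the preimage sampling of Impagliazzo and Luby [12]. The lists in Theorem 7 follow the oblivious transfer of [6].

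Lemma 2 combines input hashing [9] with the device of hiding which strings in a list are pseudorandom; a related entropy argument appears in [11]. Input hashing alone gives injectivity together with hardness on an inverse-polynomial fraction of inputs, which would lose a polynomial factor here. Because of its negligible exceptional set, Lemma 2 does not conflict with Rudich's barrier for exact injectivity [19].

## B Standard Tools

We use the following published results.

**(T1) Van Trees inequality [7].** Give $t$ the prior density $B\cos^2(\pi Bt/2)$ on $[-1/B,1/B]$. Suppose the data take finitely many values, with probabilities that are positive and smooth in $t$, and have Fisher information at most $\mathcal I$. Then every estimator satisfies $\mathbb E(\hat t-t)^2\ge1/(\mathcal I+\pi^2B^2)$.

**(T2) Generators and hashing [9].** One-way functions imply pseudorandom generators. If $s$ has min-entropy at least $L+D$ and $A$ is a uniform binary matrix with $L$ rows, then $(A,As)$ is within total variation distance $2^{-D/2}$ of uniform.

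**(T3) Goldreich–Levin theorem [8].** Write $\chi_r(x)=(-1)^{\langle r,x\rangle}$. Suppose efficient algorithms recover a uniform $x$ from $F(x)$ with negligible probability. Then $\mathbb E[\chi_r(x)\varphi(F(x),r)]$ is negligible for uniform $r$ and every efficient, possibly randomized, $\varphi$ with values in $[-1,1]$.

**(T4) Hardness amplification [23].** Suppose one-way functions do not exist. Then for every efficient function and every polynomial $p$, some efficient inverter fails with probability at most $1/p$ for infinitely many $\kappa$.

**(T5) Limited independence [2].** Let $q\ge4$ be even, and let $Z$ be a sum of $q$-wise independent variables in $[0,1]$, with mean $\mu$. Then
$$\Pr[|Z-\mu|\ge a]\le8\Big(\frac{q\mu+q^2}{a^2}\Big)^{q/2}.$$

## C Proof of Theorem 1

For either $W=J$ or $W=\bar J$, the vector $Wg$ has mean $G$. Conditional independence gives

$$
\operatorname{tr}\operatorname{Cov}(Wg)\le\mathbb E\big[g^\top\mathbb E[W^\top W\mid y]\,g\big]\le\mathbb E\big\|\mathbb E[W^\top W\mid y]\big\|.
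$$

Equality holds when $g$ is a uniform sign times a top unit eigenvector of $\mathbb E[W^\top W\mid y]$. This proves the two risk formulas.

For the lower bound, let $p_y$ be the probability of state $y$, and let $v_y$ be a top right singular vector of $\bar J(y)$. Let $g=\pm v_y$ with mean $t_yv_y$. Then

$$G=\sum_yp_y\,t_y\,\bar J(y)v_y .$$

Give the $t_y$ independent priors as in (T1), with $B>1$. The likelihood factorizes over $y$, so they remain independent given the data. The Fisher information for $t_y$ is at most $np_y/(1-B^{-2})$. The Bayes risk is therefore

$$
\sum_yp_y^2\|\bar J(y)\|^2\,\mathbb E\operatorname{Var}(t_y\mid\text{data})\ \ge\ \sum_y\frac{p_y^2\|\bar J(y)\|^2}{np_y/(1-B^{-2})+\pi^2B^2}.
$$

The sum is finite. Multiply by $n$, let $n\to\infty$, and then let $B\to\infty$. The limit is $V^\star$. ∎

## D Proof of Lemma 1

For $|t|\le1/B$, consider two experiments with feedback in $\{\pm1\}$:

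$$
\text{real: }\ \mathbb E[g\mid\omega]=t\,h(y),\qquad\qquad\text{ideal: }\ \mathbb E[g\mid\omega]=t\,J .
$$

The real experiment is a valid environment. Its target is $G=at$ with $a=\mathbb E[Jh]$. Using $J$ as the test in Definition 3 shows that $a-V$ is negligible. In particular, $0<a\le2$ for large $\kappa$.

Fix an efficient rule. Clipping its output to $[-2/B,2/B]$ does not increase its error in these environments. After clipping, the loss $L_t=(\hat G-at)^2$ lies in $[0,16/B^2]$.

Change the samples from real to ideal one at a time. At step $i$, condition on the other samples and on the coins of the rule. Let $L^\pm(\omega)$ be the loss when sample $i$ is $(\omega,\pm1)$. The conditional expected losses before and after the step differ by

$$
\frac t2\,\mathbb E_\omega\big[(h(y)-J)\,(L^+(\omega)-L^-(\omega))\big].\tag{1}
$$

Hardwire the conditioned values, together with $at$ rounded to $\kappa$ binary places. Up to negligible error, $L^+-L^-$ is then a $[-1,1]$-valued circuit. Its size is bounded by one polynomial, independently of $t$, $i$ and the conditioned values. Since tests are non-uniform, Definition 3 applies to the worst such circuit for each $\kappa$. Thus (1) is uniformly negligible. Summing over the $n$ steps, the real and ideal expected losses differ negligibly, uniformly in $t$.

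The ideal experiment has Fisher information

$$
n\,\mathbb E\frac{J^2}{1-t^2J^2}\le\frac{nV}{1-B^{-2}} .
$$

Apply (T1) to the estimator $\hat G/a$. The prior average of the ideal loss is at least

$$
\frac{a^2}{nV/(1-B^{-2})+\pi^2B^2}.
$$

This is at least an inverse polynomial, so the negligible difference costs only a factor $1-o(1)$. Some $t$ attains the claimed bound in the real experiment. ∎

## E Proof of Lemma 2

**Construction.** By (T2), there is a pseudorandom generator $P$ with seed length $\kappa$ whose image has negligible density. For example, run a generator with one bit of stretch on $\lfloor\sqrt\kappa\rfloor$ disjoint seed blocks of length $\lfloor\sqrt\kappa\rfloor$. Put

$$
\bar d=\mathbb E_s\log|P^{-1}(P(s))|,\qquad k=\kappa^5,\qquad D=\kappa^4,\qquad L=\lceil k\bar d\rceil+2D .
$$

The input is $x=(b,s,u,A)$, consisting of:

- a string $b\in\{0,1\}^k$;
- seeds $s=(s_1,\dots,s_k)$;
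- strings $u_1,\dots,u_k$ of the output length of $P$;
- a binary $L\times k\kappa$ matrix $A$.

Set $c_{i,b_i}=P(s_i)$ and $c_{i,1-b_i}=u_i$, and define

$$F(x)=(c,\,A,\,As).$$

Let $W=\prod_iP^{-1}(P(s_i))$. Then $\log|W|$ is a sum of $k$ independent terms in $[0,\kappa]$. By Hoeffding's inequality, with probability at least $1-2e^{-2\kappa}$,

$$
k\bar d-D\le\log|W|\le k\bar d+D.\tag{2}
$$

**Injectivity.** Except with negligible probability, no $u_i$ lies in the image of $P$. In that case, every preimage of $F(x)$ has the same $b$, $u$ and $A$ as $x$, and its seed vector $s'$ satisfies $s'\in W$ and $As'=As$. Under (2), the probability over $A$ that such an $s'\ne s$ exists is at most $|W|2^{-L}\le2^{-D}$. So the set $X$ of inputs that are unique preimages omits a negligible fraction.

**Hardness.** We show that an efficient algorithm $I$, which we may take to be deterministic, cannot even recover $b$.

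Replace each $u_i$ by $P(s_i')$ for a fresh seed $s_i'$. A distinguisher that receives $u$ can sample $b,s,A$ and check whether $I$ outputs $b$. Hence this replacement changes the success probability negligibly.

In the modified experiment, the $2k$ entries of $c$ are independent outputs of $P$, and $c$ is independent of $b$. Given $(b,c)$, the vector $s$ is uniform on $W$.

Let $L_0=\max\{0,L-4D-1\}$, and let $w$ consist of the first $L_0$ bits of $As$. If $L_0>0$, then $L_0\le k\bar d-2D$. By (2) and (T2), the tuple $(b,c,A,w)$ is negligibly far from $(b,c,A,w')$, where $w'$ is independent and uniform.

Given $(c,A,w)$, list the outputs of $I$ over all completions of $w$ to $L$ bits. This list has at most $2^{4D+1}$ entries, and it contains $b$ whenever $I$ succeeds. With $w'$ in place of $w$, the list is independent of $b$. It then contains $b$ with probability at most $2^{4D+1-k}$, which is negligible. ∎

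## F Proof of Theorem 3

**Construction.** Take $F$ and $X$ from Lemma 2, padding the output so that $\ell\ge m$. Put $q=2\lceil\log^2\kappa\rceil$. Let $H$ be a uniform polynomial of degree at most $q$ over $\mathrm{GF}(2^\ell)$, with its value truncated to $m-\log M$ bits. Its values at distinct points are uniform and $(q+1)$-wise independent. For uniform $x,r\in\{0,1\}^m$, define

$$
\omega=(x,r,H),\qquad y=\big(r,\,H,\,H(F(x))\big),\qquad J=\chi_r(x).
$$

Clearly $V_{\rm BP}=1$.

**Step 1: the statistical optimum.** Fix $H$. The map $H\circ F$ partitions $\{0,1\}^m$ into at most $2^m/M$ nonempty classes. On a class $\mathcal C$, the value $\bar J$ is the average of $\chi_r$ over $\mathcal C$. Orthogonality of characters gives $\mathbb E_r\bar J^2=1/|\mathcal C|$. Therefore

$$
V^\star=\mathbb E_H\sum_{\mathcal C}\frac{|\mathcal C|}{2^m}\cdot\frac1{|\mathcal C|}\le\frac1M .
$$

**Step 2: a mimic.** Define the function of $y$

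$$
S(y)=\sum_{x'\in X}\chi_r(x')\,I_{x'},\qquad I_{x'}=\mathbf 1\{H(F(x'))=H(F(x))\}.
$$

Then

$$
S-J=-\mathbf 1\{x\notin X\}\,J+\sum_{x'\in X\setminus\{x\}}\chi_r(x')\,I_{x'} .\tag{3}
$$

The first term has negligible expected absolute value. For $x'\in X\setminus\{x\}$ we have $F(x')\ne F(x)$, so $\Pr_H[I_{x'}=1]=M2^{-m}$. The correlation of the sum in (3) with an efficient test $\varphi$ is thus

$$
M\cdot\mathbb E\big[\mathbf 1\{x'\in X\setminus\{x\}\}\,\chi_r(x')\,\varphi(x,r,H)\big],\tag{4}
$$

where now $x,x',r$ are independent and uniform, and $H$ is uniform subject to $H(F(x'))=H(F(x))$.

Removing the indicator changes (4) negligibly. The constraint on $H$ is linear over $\mathrm{GF}(2)$ in its coefficients, so $H$ can be sampled efficiently from $x$ and $F(x')$. Hence $\varphi(x,r,H)$ is an efficient randomized function of $(F(x'),r)$. By (T3), and since $M$ is polynomially bounded, (4) is negligible. So $S$ mimics $J$.

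**Step 3: truncation.** Condition on $x$, on a value $r\ne0$, and on $H(F(x))$. The indicators $I_{x'}$ for $x'\in X\setminus\{x\}$ are then $q$-wise independent, each with mean $M2^{-m}$. Let $Z_+$ and $Z_-$ be their sums over the $x'$ with $\chi_r(x')=1$ and $\chi_r(x')=-1$, respectively.

The character $\chi_r$ is balanced and $X$ omits a negligible fraction. So the means of $Z_\pm$ are at most $M/2$ and, for large $\kappa$, differ by at most one. By (T5), each of $Z_\pm$ is within $4q\sqrt M$ of its mean except with probability $8\cdot2^{-q}$. On these events, $|S|\le2+8q\sqrt M$. Setting $B=\lceil9q\sqrt M\rceil$ gives

$$
\Pr[|S|>B]\le16\cdot2^{-q}+2^{-m},
$$

which is negligible.

Orthogonality in $r$ also gives $\mathbb ES^2=\mathbb E\sum_{x'\in X}I_{x'}\le1+M$. By Cauchy–Schwarz, $\mathbb E[|S|\mathbf 1\{|S|>B\}]$ is negligible. Hence $h=S\,\mathbf 1\{|S|\le B\}$ mimics $J$. Lemma 1, with $V=1$ and $B^2=O(M\log^4\kappa)$, proves the risk bound.

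**Step 4: conditions (A) and (B).** Realize the network as a chain with input $(r,H)$. Its hidden node has noise $x$ and outputs $(y,\theta\chi_r(x))$; Boolean gates are extended to polynomials to make it differentiable. The terminal node copies this vector and receives feedback $g$ on the last coordinate. We work at $\theta=0$, where the output reveals exactly $y$.

Condition (A) holds because the hidden node is stochastic. Condition (B) requires that the observations of a node's extended ancestors do not change its conditional mean feedback. At the terminal node, that mean is $t\,h(y)$, with or without the hidden node's observation. The extended ancestor set of the hidden node consists of that node alone. So (B) holds.

Finally, the oracle synthetic gradient is $J\,t\,h(y)$. Its variance is at most $(1+M)/B^2=o(1)$. ∎

*Remark.* The choice $\theta=0$ is not essential. Let the last output be $o=\theta J+\sqrt M\,Z$, with $Z$ standard normal and $|\theta|\le1$, and let the environment see $o$. Bayes' rule gives
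$$\mathbb E[J\mid y,o]=\tanh(\operatorname{artanh}\bar J+\theta o/M),$$
whose absolute value is at most $|\bar J|+|o|/M$. The pooled rule therefore has risk at most $6/(Mn)$. The lower bound persists, since its environments ignore $o$.

## G Proofs of Theorems 4 and 2

**Proof of Theorem 4.** We regard $I$ as returning a candidate for $\omega$. Fix a state $y$ and its fibre $\mathcal F=\{\omega:y(\omega)=y\}$. For a level $j$ and a matrix $A$, let

$$
U=\{\omega\in\mathcal F:\ I(y,j,A,A_j\omega)=\omega\}.
$$

Call a string $u\in\{0,1\}^j$ *successful* if $\omega'=I(y,j,A,u)$ lies in $\mathcal F$ and satisfies $A_j\omega'=u$. The map $u\mapsto\omega'$ is a bijection from successful strings to $U$. Both success and membership in $U$ can be tested efficiently.

A *move at level $j$* from $\omega$ proceeds as follows.

1. Draw a fresh $A$. If $\omega\notin U$, stay at $\omega$.
2. Otherwise, draw $\delta^{-2}$ uniform strings $u$. Move to the point of $U$ given by the first successful one, and stay if there is none.

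Given $A$, the move fixes every point outside $U$. From a point of $U$, it jumps to a uniform point of $U$ with probability

$$\beta=1-(1-|U|2^{-j})^{\delta^{-2}},$$

and otherwise stays. Its transition matrix is symmetric, so it preserves the uniform law on $\mathcal F$.

A *sweep* performs the moves at levels $1,\dots,K$ in order. For each sample $(\omega,g)$, the rule runs $1/\delta$ independent sweeps from $\omega$, ending at $\omega^1,\omega^2,\dots$. It sets $\hat J=\delta\sum_aJ(\omega^a)$ and averages $\hat Jg$ over the samples.

*Comparison with backpropagation.* Each pair $(\omega^a,g)$ has the same law as $(\omega,g)$. So the rule is unbiased, and convexity gives $\mathbb E\|\hat Jg\|^2\le\mathbb E\|Jg\|^2$. Hence $\Delta^2\le\Delta^2_{\rm BP}$.

*One level mixes.* Consider $j=\lceil\log(|\mathcal F|/\delta)\rceil\in[K]$. Let $\eta_y$ be the failure probability of $I$ conditional on $y$ and on this level. Then $\mathbb E\eta_y\le K\eta$.

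A point of $\mathcal F$ shares its hash with another point of $\mathcal F$ with probability at most $\delta$. If it does not, and $I$ succeeds, then it belongs to $U$. Thus $\gamma=|U|/|\mathcal F|$ satisfies

$$\mathbb E_A(1-\gamma)\le\delta+\eta_y.$$

Also $|U|2^{-j}\ge\gamma\delta/2$, so

$$\gamma^2(1-\beta)\le\gamma e^{-\gamma/(2\delta)}\le\delta .$$

Start the move from a uniform point of $\mathcal F$. Given $A$, each pair in $U\times U$ occurs as (start, end) with probability at least $\beta/|\mathcal F|^2$. The total variation distance of this pair from the uniform law on $\mathcal F^2$ is therefore at most

$$1-\beta\gamma^2\le2(1-\gamma)+\gamma^2(1-\beta).$$

Averaging over $A$ bounds it by $\epsilon_y=3\delta+2\eta_y$.

The two endpoints of a sweep are obtained from this pair by running the earlier moves backward and the later moves forward. These operations preserve the uniform law on $\mathcal F^2$, so the same bound holds for $(\omega,\omega^2)$. Applying an independent sweep to the first coordinate gives the bound for $(\omega^1,\omega^2)$.

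*Comparison with the pooled rule.* Expand $\|\hat Jg\|^2$. The diagonal terms contribute at most $\delta$. Each cross term $\langle J(\omega^a)g,J(\omega^{a'})g\rangle$ lies in $[-1,1]$. Given $(y,g)$, its mean is therefore within $2\epsilon_y$ of $\|\bar Jg\|^2$. Hence

$$
\mathbb E\|\hat Jg\|^2\le\mathbb E\|\bar Jg\|^2+7\delta+4K\eta .
$$

Subtract $\|G\|^2$ and divide by $n$. ∎

**Proof of Theorem 2.** Theorem 3, with $M$ rounded up to a power of two, gives $1\Rightarrow2$. Taking $M=4$ and $p=2$ gives $2\Rightarrow3$.

For $3\Rightarrow1$, suppose one-way functions do not exist, and fix any network family and polynomials $n,p$. Choose an inverse-polynomial power of two $\delta\le1/(28p)$. By (T4), some efficient $I$ inverts $\Phi$ with $\eta\le1/(16Kp)$ for infinitely many $\kappa$. By Theorems 1 and 4, the resulting efficient rule has $R\le(V^\star+1/(2p))/n$ for those $\kappa$. So statement 3 fails. ∎

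## H Proof of Theorem 5

Write $\sigma(e)=2e_1-1$. In both versions of the neuron, $y$ is equivalent to $(z,\langle z,e\rangle)$. The two Jacobians are

$$
J=\frac{z_1}Q\cdot\frac{1+\sigma}2\qquad\text{and}\qquad J=\frac{z_1}Q\,\sigma .
$$

Since $\mathbb E(z_1/Q)^2\to1/3$, the limits of $V_{\rm BP}$ follow. The limits of $V^\star$ follow once we show that $\mathbb E|\mathbb E[\sigma\mid y]|\to0$.

**Step 1: the output hides $\sigma$.** For an integer $w$, let

$$\nu_z(w)=2^{-m}\sum_e\sigma(e)\,\mathbf 1\{\langle z,e\rangle=w\}.$$

Then $\mathbb E|\mathbb E[\sigma\mid y]|=\mathbb E_z\sum_w|\nu_z(w)|$. Put $\psi(u)=\mathbb E\cos^2(\pi uz_1)$. Parseval's identity and independence of the $z_j$ give

$$
\mathbb E_z\sum_w\nu_z(w)^2=\int_{-1/2}^{1/2}(1-\psi(u))\,\psi(u)^{m-1}\,du .
$$

Summing a geometric series shows that $\psi(u)\le\frac12+\frac1{4Q|u|}$. The integrand is therefore at most:

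- $1/m$ everywhere, and in particular for $|u|\le1/Q$;
- $(3/4)^{m-1}$ for $1/Q\le|u|\le m/Q$;
- $4\cdot2^{-m}\le4/(mQ)$ for $|u|\ge m/Q$.

So the integral is $O(1/(mQ))$.

Given $z$, the variance of $\langle z,e\rangle$ is at most $mQ^2/4$. By Chebyshev's inequality, the integers $w$ farther than $m^{2/3}Q$ from its mean contribute at most $m^{-1/3}$ to $\sum_w|\nu_z(w)|$. By Cauchy–Schwarz, the remaining integers contribute $O(m^{-1/6})$ in expectation.

**Step 2: a mimic.** Define the function of $y$

$$
S_0(y)=\sum_{e'}\sigma(e')\,\mathbf 1\{\langle z,e'\rangle\equiv\langle z,e\rangle\pmod Q\}.
$$

Put $s=e\oplus e'$ and $a_j=(1-2e_j)z_j\bmod Q$. The congruence becomes $\langle a,s\rangle\equiv0$, and $\sigma(e')=(-1)^{s_1}\sigma(e)$. For an efficient test $\varphi$, we get

$$
\mathbb E[(S_0-\sigma)\varphi]=\frac{2^m}Q\;\mathbb E\big[\mathbf 1\{s\ne0\}\,(-1)^{s_1}\,\sigma(e)\,\varphi(z,e)\big].\tag{5}
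$$

On the right, $e$ and $s$ are independent and uniform, $a$ is uniform subject to $\langle a,s\rangle\equiv0$, and $z$ is computed from $(a,e)$.

We claim that $(a,s_1)$ is indistinguishable from uniform. Given a subset-sum challenge $(a',c)$, place $a'$ in the last $\lfloor m/2\rfloor$ coordinates of $a$. Sample $s_j$ for $j\le\lceil m/2\rceil$. Except with negligible probability, one of these bits equals one; let $i$ be the first such index. Sample the other missing coordinates of $a$ uniformly, and solve for $a_i$ in

$$
\sum_{j\le\lceil m/2\rceil}a_js_j+c\equiv0 .
$$

If $c$ is a subset sum of $a'$, this produces the law of $(a,s_1)$ in (5), up to negligible error. If $c$ is uniform, then $a$ is uniform and independent of $s_1$. This proves the claim.

Since $2^m/Q\le2m$, the quantity (5) is negligible. Therefore

$$S=\frac{z_1}Q\cdot\frac{1+S_0}2\qquad\text{and}\qquad S=\frac{z_1}Q\,S_0$$

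mimic the two respective Jacobians.

**Step 3: truncation.** In both cases $|S|\le1+N$, where $N$ counts the nonzero $s\in\{0,1\}^m$ with $\langle a,s\rangle\equiv0$. Here $a$ is uniform.

Fix an integer $q$. A $q$-tuple of vectors of rank $\rho$ over $\mathbb Z_Q$ is annihilated by $a$ with probability $Q^{-\rho}$. A subspace of dimension $\rho$ contains at most $2^\rho$ binary vectors, since it projects injectively onto some $\rho$ coordinates. So there are $O_q(2^{\rho m})$ binary $q$-tuples of rank $\rho$. It follows that $\mathbb EN^q=O_q(m^q)$.

With $B=\lceil m^{5/4}\rceil$, we obtain

$$
\mathbb E\big[|S|\mathbf 1\{|S|>B\}\big]\le \frac{\mathbb E|S|^q}{B^{q-1}}=O_q\big(m^{(5-q)/4}\big).
$$

This holds for every $q$, so the left side is negligible and the truncation of $S$ at $B$ mimics $J$. Since $B^2=o(n)$, Lemma 1 completes the proof. ∎

## I Proofs of Theorems 6 and 7

**Proof of Theorem 6.** With a generator in $\mathrm{NC}^1$, the function $F$ of Lemma 2 is in $\mathrm{NC}^1$. Pad its output to a length $\ell=2\cdot3^j$. Iterated multiplication in $\mathrm{GF}(2^\ell)$ is then in $\mathrm{TC}^0\subseteq\mathrm{NC}^1$ [10]. So the state $y$ of Appendix F is computable in $\mathrm{NC}^1$.

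Add a uniform noise sign $e$, append $e\chi_r(x)$ to $y$, and set $J=e$. The appended sign is independent of the old randomness. Both $J$ and $\bar J$ are multiplied by it, and we multiply the mimic by it as well. This preserves $V_{\rm BP}$, $V^\star$ and mimicry.

By [1], every function $y(\omega)$ in $\mathrm{NC}^1$ has an efficient randomized encoding $\hat y(\omega,\omega')$ with the following properties:

- each output bit depends on at most four input bits;
- $\hat y$ determines $y$;
- for uniform $\omega'$, the law of $\hat y$ depends on $\omega$ only through $y$.

Expose $\hat y$ in place of $y$. The last two properties give $\mathbb E[J\mid\hat y]=\mathbb E[J\mid y]$, so $V^\star$ is unchanged. The mimic is a function of $\hat y$. It remains a mimic because $\omega'$ is independent of $\omega$ and can be hardwired into a test. Apply Lemma 1. ∎

**Proof of Theorem 7.** Let $f$ be a trapdoor permutation with a balanced hard-core sign $b$. By (T3), one may append a public string $r$ and a public bit to the input of a trapdoor permutation, and let $b$ be $\chi_r$ times the sign of that bit. Write $\tilde b(v)=b(f^{-1}(v))$. Given the public key, the pair $(v,\tilde b(v))$ is efficiently samplable and indistinguishable from uniform.

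Put $L=2\kappa+1$. The state $y$ is a $c\times L$ array of strings $v_{a,i}$. In each row $a$, the network chooses a uniform position $i_a$ and a uniform $x_a$, and sets $v_{a,i_a}=f(x_a)$. It draws the other entries directly as uniform strings. Its Jacobian is $J=\prod_ab(x_a)$.

Since $f$ is a permutation, the positions are uniform and independent of $y$. Hence

$$
\bar J=\prod_{a=1}^c\Big(\frac1L\sum_{i=1}^L\tilde b(v_{a,i})\Big),\qquad V^\star=L^{-c}=\frac1M .
$$

For $|t|\le1$, let the feedback be a sign with conditional mean

$$t\prod_{a=1}^c\operatorname{Maj}\big(\tilde b(v_{a,1}),\dots,\tilde b(v_{a,L})\big).$$

This mean is efficiently computable from the trapdoor. The correlation of majority with one of its inputs is
$$\rho=\binom{2\kappa}{\kappa}4^{-\kappa}\ge\frac1{2\sqrt\kappa},$$
so the target is $G=t\rho^c$.

In all $n$ samples, replace the signs $\tilde b(v_{a,i})$ with $i\ne i_a$ by independent uniform signs. The whole experiment can be generated from the public key and the pairs being replaced. A hybrid argument therefore shows that the expected loss of an efficient rule, clipped to $[-1,1]$, changes negligibly. As in Lemma 1, this holds uniformly in $t$.

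After the replacement, $\mathbb E[g\mid\omega]=t\rho^cJ=GJ$. This is the ideal experiment of Lemma 1 with parameter $G$ and $B=\rho^{-c}$. We have $B\to\infty$ and $B^2\le2^cM$, so (T1) gives the stated bound for some $t$. Rounding $t$ to $\kappa$ binary places changes the error negligibly and makes the environment a randomized circuit of fixed polynomial size. ∎
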